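\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A\hspace{-3pt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sset}{\mathsf{S}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\vmin}{\upsilon_{\min}}
\newcommand{\vmax}{\upsilon_{\max}}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\oL}{\overline{L}}
\newcommand{\oH}{\overline{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}

\title{A Short Finite-Time Analysis of Two-Timescale Stochastic EM Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two-timescale stochastic EM algorithms combine a Monte Carlo E-step with incremental, variance-reduced updates. \citet{kl22} state finite-time bounds for three such algorithms on nonconvex latent variable models. We give short, self-contained proofs based on the EM majorization. The two variance-reduced methods are handled together, by one pathwise descent inequality and one variance estimate. We keep the original stepsizes and obtain the same form of bound, with the same factor $n^{2/3}$. Some of the original constants are incorrect, as a Gaussian mixture shows, so we prove the bounds with corrected, explicit constants.
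\end{abstract}

\section{Introduction}

Fitting a latent variable model to observations $y_1,\dots,y_n$ by penalized likelihood means solving the possibly nonconvex problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ \overline{\mathcal L}(\theta):=\pen(\theta)+\frac1n\sum_{i=1}^n\mathcal L_i(\theta),
\qquad \mathcal L_i(\theta):=-\log\int_{\Zset}f(z,y_i;\theta)\,\nu(\mathrm dz).
\end{equation}
We work with a curved exponential family,
\[
f(z,y;\theta)=f_0(z,y)\exp\big(\ip{S(z,y)}{\phi(\theta)}-\psi(\theta)\big),
\]
and write $p_i(\cdot;\theta)$ for the posterior density of $z$ given $y_i$. The EM algorithm \citep{dlr77} alternates between averaging the posterior means of $S$ and minimizing
$\Lambda(s,\theta):=\pen(\theta)+\psi(\theta)-\ip{s}{\phi(\theta)}$. With
\[
\ot(s):=\operatorname*{arg\,min}_{\theta\in\Theta}\Lambda(s,\theta),\qquad
F_i(s):=\int_{\Zset}S(z,y_i)\,p_i(z;\ot(s))\,\nu(\mathrm dz),\qquad F:=\frac1n\sum_{i=1}^nF_i,
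\]
it is the iteration $s\mapsto F(s)$. When $n$ is large and the integrals are intractable, only a few $F_i$ can be evaluated per iteration, and only by simulation. The three main theorems of \citet{kl22} bound the gradient of $V:=\overline{\mathcal L}\circ\ot$ along algorithms of this kind. Our aim is a simple proof of these bounds.

\subsection{Prior Work}
Incremental EM is due to \citet{nh98}, Monte Carlo EM to \citet{wt90}, and its stochastic approximation version, SAEM, to \citet{dlm99}. For exact E-steps and a single timescale, \citet{kwml19} obtained $O(n^{2/3}/\varepsilon)$ iteration bounds by adapting the analyses of SVRG and SAGA in \citet{reddi16a,reddi16b}. \citet{fgm21} sharpened the SAGA case, and \citet{fm23} allow biased Monte Carlo errors in a different, SPIDER-type method. \citet{kl22} follow the approach of Reddi et al., with a separate tuned recursion for each algorithm. We know of no other proof of their theorems. The recent short analysis of SAG and SAGA by \citet{zhm26} treats stored values as delayed information, as we do. It has one timescale and stepsizes of order $1/n$ up to logarithms, so it does not cover the present setting.

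Several of our tools are borrowed. The formula for $\nabla V$ is from \citet{dlm99}. The surrogate used for the incremental method is the free energy of \citet{nh98}; see \citet{mairal15} and \citet[Theorem~1]{kwml19} for its use with exact, undamped updates. Look-ahead sequences are standard for momentum methods \citep{gfj15,yll16,mj20}, and the total weight that momentum gives to one past direction also appears in \citet{rzt26}. Keeping the negative square in the polarization identity is a familiar device, used for instance by \citet{page21}.

\subsection{Contributions}
\begin{itemize}
\item We prove the bounds for both variance-reduced methods by one argument (Theorem~\ref{thm:tt}). We follow a quadratic majorant of $V$ at a look-ahead point, which makes the two-timescale recursion telescope. The methods then differ only through a single number, the length of their memory. No periodic Lyapunov weights or recursions for the distance to the stored iterates are needed.
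\item We prove the bound for the incremental method directly from the free energy (Theorem~\ref{thm:inc}).
\item The original bounds cannot be proved exactly as printed. Their prefactor has an inverted power of a constant $\vmax$. Their remaining coefficients are left unspecified in the theorem statements, and the values given in the appendix are not valid. We supply valid ones and give counterexamples.
\end{itemize}
Section~\ref{sec:alg} recalls the algorithms, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them in full. The counterexamples are in Section~\ref{sec:gmm}; the proofs do not depend on them.

\section{The Two-Timescale Algorithms}\label{sec:alg}

Fix a horizon $T\ge1$, stepsizes $1\ge\gamma_1\ge\gamma_2\ge\dots>0$ and $\rho\in(0,1]$. Starting from an arbitrary $u_0=s_0$, all three methods run
\begin{equation}\label{eq:alg}
u_{k+1}=u_k+\rho\,(X_{k+1}-u_k),\qquad s_{k+1}=s_k+\gamma_{k+1}(u_{k+1}-s_k),\qquad 0\le k<T.
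\end{equation}
Here $s_k$, $X_k$ and $T$ are the $\hat s^{(k)}$, $\mathcal S^{(k)}$ and $K_f$ of \citet{kl22}, and $\|u_k-s_k\|$ is their gap $\|\Delta S\|$. The proxy $X_{k+1}$ is built from Monte Carlo estimates
\[
\tilde S_i^{(k)}=F_i(s_k)+\eta_i^{(k)},
\]
whose errors $\eta_i^{(k)}$ may be biased and dependent. If the initial estimates are simulated at a parameter other than $\ot(s_0)$, the discrepancy is counted in $\eta_i^{(0)}$.

Each method keeps a table $(\tilde S_i^{(t_i^k)})_{i\le n}$, filled at the start of iteration $0$, and draws an index $i_k$ at iteration $k$. The incremental method \textbf{iSAEM} takes $t_i^k$ to be the last $l<k$ with $i_l=i$ (zero if there is none), and
\[
\rho=1,\qquad X_{k+1}=\frac1n\sum_{i=1}^n\tilde S_i^{(t_i^{k+1})}.
\]
The two variance-reduced methods use
\begin{equation}\label{eq:proxy}
X_{k+1}=\tilde S_{i_k}^{(k)}-\tilde S_{i_k}^{(t(k))}+\frac1n\sum_{i=1}^n\tilde S_i^{(t_i^k)},\qquad t(k):=t_{i_k}^k.
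\end{equation}
In \textbf{vrTTEM} the table is refilled at the start of every $m$-th iteration, so $t_i^k=m\lfloor k/m\rfloor$.\footnote{This is the update in Table~2 and in the proofs of \citet{kl22}. Their Table~1 prints $u_{t(k)}$ in place of the table average.}
In \textbf{fiTTEM} a second index $j_k$ is drawn once $X_{k+1}$ is formed, and that entry is refreshed. Thus $t_i^k$ is the last $l<k$ with $j_l=i$ (zero if there is none).

Every index is uniform on $\{1,\dots,n\}$ and independent of everything generated before it. We write $\cF_k$ for the $\sigma$-field generated by $s_0$ and iterations $0,\dots,k-1$.

\section{Finite-Time Analysis}\label{sec:main}

\subsection{Assumptions and a Majorization Lemma}

We use the assumptions of \citet{kl22}, omitting clauses that we do not need. They do not define the set $\Sset$ of statistics. We take it to contain all values $S(z,y_i)$, as in \citet{kwml19}, and to be convex, as their use of the descent lemma presupposes. As in their theorems, the iterates $s_k$ are assumed to lie in $\Sset$. The functions $\phi,\psi,\pen$ are $C^2$ and the $\mathcal L_i$ are differentiable.

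\begin{assumption}
$\Zset$ and $\Sset$ are compact, $C_\Sset:=\operatorname{diam}\Sset$, and $C_\Zset:=\max_i\int_\Zset\|S(z,y_i)\|\,\nu(\mathrm dz)<\infty$.
\end{assumption}
\begin{assumption}
$|p_i(z;\theta)-p_i(z;\theta')|\le L_p\|\theta-\theta'\|$ for all $i$, $z$ and $\theta,\theta'\in\operatorname{int}\Theta$.
\end{assumption}
\begin{assumption}
For $s\in\Sset$ the minimizer $\ot(s)$ is unique and lies in $\operatorname{int}\Theta$. The map $\ot$ is $L_t$-Lipschitz.
\end{assumption}
\begin{assumption}
Let $J$ be the Jacobian of $\phi$. The symmetric matrix $B(s):=J(\nabla_\theta^2\Lambda)^{-1}J^\top$, evaluated at $(s,\ot(s))$, is well defined and $L_b$-Lipschitz on $\Sset$, with spectrum in $[\vmin,\vmax]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}
The errors $\eta_i^{(k)}$ are square integrable.
\end{assumption}

Set
\[
L_s:=C_\Zset L_pL_t,\qquad L:=\vmax+L_bC_\Sset,\qquad L_V:=L+\vmax L_s,\qquad \oL:=\max\{L_s,L_V\}.
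\]
The constants $L_s$, $L_V$ and $\oL$ are those of \citet{kl22}. By A1--A3, each $F_i$ maps $\Sset$ into $\Sset$, and
\[
\|F_i(s)-F_i(s')\|\le C_\Zset L_p\|\ot(s)-\ot(s')\|\le L_s\|s-s'\|.
\]
All the other facts that we need about the model are in the next lemma.

\begin{lemma}\label{lem:maj}
Assume A1--A4. Given anchors $\sigma_1,\dots,\sigma_n\in\Sset$, let $\bar u:=\frac1n\sum_iF_i(\sigma_i)$ and
\[
G(x):=V(x)+\frac1n\sum_{i=1}^n\KL\big(p_i(\cdot;\ot(\sigma_i))\,\|\,p_i(\cdot;\ot(x))\big).
\]
Then, for all $x,s\in\Sset$,
\begin{align}
\nabla G(x)&=B(x)(x-\bar u), & \|F(x)-\bar u\|^2&\le\tfrac12C_\Sset^2\,\big(G(x)-V(x)\big),\label{eq:G}\\
\nabla V(s)&=B(s)(s-F(s)), & V(x)&\le V(s)+\ip{\nabla V(s)}{x-s}+\tfrac L2\|x-s\|^2.\label{eq:V}
\end{align}
\end{lemma}

\begin{proof}
Since $\log p_i=\log f+\mathcal L_i$, we have $G(x)=\Lambda(\bar u,\ot(x))+\text{const}$. The identity $\nabla_\theta\Lambda(x,\ot(x))=0$ gives $\nabla_\theta\Lambda(\bar u,\ot(x))=J^\top(x-\bar u)$. By implicit differentiation, it also shows that $\ot$ has Jacobian $(\nabla^2_\theta\Lambda)^{-1}J^\top$. The chain rule now gives $\nabla G$.

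The means of $S(\cdot,y_i)$ under two densities $p,q$ differ by at most $\frac12C_\Sset\int|p-q|\,\mathrm d\nu$. Pinsker's inequality, $(\int|p-q|\,\mathrm d\nu)^2\le2\KL(p\|q)$, and convexity of $\|\cdot\|^2$ give the inequality in \eqref{eq:G}.

Finally, take all anchors equal to $s$. Each divergence is a nonnegative function of the parameter $\ot(x)$ and vanishes at the interior point $\ot(s)$. Hence $G\ge V$, with equal values and gradients at $s$. Moreover $\nabla G(x)=B(x)(x-F(s))$ is $L$-Lipschitz in $x$, because $\|x-F(s)\|\le C_\Sset$. Integrating it from $s$ to $x$ proves \eqref{eq:V}.
\end{proof}

\subsection{Global Convergence Bounds}

Write $\Delta V:=V(s_0)-V(s_T)$. Sums over $k$ run from $0$ to $T-1$.

\begin{theorem}[iSAEM]\label{thm:inc}
Assume A1--A5 and $\gamma_1\le1/2$. Then iSAEM satisfies
\[
\vmax^{-2}\sum_k\tilde\alpha_k\,\E\|\nabla V(s_k)\|^2\le\E[\Delta V]+\sum_k\tilde\Gamma_k\,\E\|\eta_{i_k}^{(k)}\|^2,
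\]
where
\[
\tilde\alpha_k:=\Big(\frac{2}{\vmin\gamma_{k+1}}+\frac{nC_\Sset^2}{2}\Big)^{-1},\qquad
\tilde\Gamma_0:=\frac{n\vmax\gamma_1}{2},\qquad \tilde\Gamma_k:=\frac{\vmax\gamma_{k+1}}2\quad(k\ge1).
\]
\end{theorem}

For the variance-reduced methods, define effective stepsizes by
\begin{equation}\label{eq:tau}
\tau_T:=0,\qquad \tau_k:=\rho\gamma_{k+1}+\beta_{k+1}\tau_{k+1},\qquad\text{where }\beta_k:=(1-\rho)(1-\gamma_k).
\end{equation}
Backward induction gives
\begin{equation}\label{eq:taubounds}
\rho\gamma_{k+1}\le\tau_k\le\min\{\rho,\gamma_{k+1}\}\qquad(k<T).
\end{equation}
Let $\epsilon_k$ be the Monte Carlo error of the proxy, that is, the right-hand side of \eqref{eq:proxy} with $\eta$ in place of $\tilde S$. Since $i_k$ is independent of the table, its bias is $b_k:=\E[\epsilon_k\mid\cF_k]=\E[\eta_{i_k}^{(k)}\mid\cF_k]$. Let $K$ be independent of the algorithm, with $\mathbb P(K=k)=\gamma_{k+1}/P$ and $P:=\sum_k\gamma_{k+1}$.

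\begin{theorem}[vrTTEM and fiTTEM]\label{thm:tt}
Assume A1--A5 and let $\rho=\mu\vmin/(\oL n^{2/3})$. Consider vrTTEM with $0<\mu<1$ and $1\le m\le n/\mu$, or fiTTEM with $0<\mu\le1/2$. Then
\begin{equation}\label{eq:strong}
\frac1{2\vmax}\sum_k\tau_k\,\E\|\nabla V(s_k)\|^2\le\E[\Delta V]+\sum_k\big(\Xi_k+\chi_k\,\E\|u_k-s_k\|^2\big),
\end{equation}
where
\[
\Xi_k:=\frac{\vmax\tau_k}2\,\E\|b_k\|^2+\frac{16L\tau_k^2}{1-\mu}\,\E\|\epsilon_k\|^2,\qquad
\chi_k:=\frac{L^2\tau_k^3}{(1-\mu)\vmin\rho^2}.
\]
In particular, since $\tau_k\ge\rho\gamma_{k+1}$,
\begin{equation}\label{eq:main}
\E\|\nabla V(s_K)\|^2\le\frac{2n^{2/3}\oL}{\mu P}\,\frac{\vmax}{\vmin}\Big(\E[\Delta V]+\sum_k\big(\Xi_k+\chi_k\,\E\|u_k-s_k\|^2\big)\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Remarks.} Theorem~\ref{thm:inc} corresponds to Theorem~1 of \citet{kl22}, and \eqref{eq:main} to their Theorems~2 and~3.

(i) \emph{Parameters.} All their choices are covered. Their stepsizes are proportional to $k^{-a}$ with $a\in(0,1)$, are required to lie in $(0,1)$, and are at most $1/8$ for iSAEM. Their epoch length is $n/(\mu+2\mu^2\vmin^2)\le n/\mu$. For fiTTEM they take $\mu=1/\max\{2,1+2\vmin\}\le1/2$.

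(ii) \emph{Prefactor.} Where \eqref{eq:main} has $2\vmax/\vmin$, they print $2/(\vmin^2\vmax^2)$ for vrTTEM and twice that for fiTTEM. This is false (Section~\ref{sec:gmm}). It comes from applying $\vmax^{-2}\|\nabla V(s)\|^2\le\|s-F(s)\|^2$ with the sign of the exponent reversed. Repairing that step gives $2\vmax^2/\vmin^2$ and $4\vmax^2/\vmin^2$, in line with \citet{kwml19}. Our prefactor is no larger than either.

(iii) \emph{Other coefficients.} The values of $\tilde\alpha_k,\tilde\Gamma_k,\Xi_k,\chi_k$ are ours. They are in general less favorable than those in the appendix of \citet{kl22}, which Section~\ref{sec:gmm} shows to be unattainable. As in the original statements, $\Xi_k$ involves only Monte Carlo errors and constants. The left-hand sum in their Theorem~1 is printed up to $T$, although their argument, like ours, sums up to $T-1$.

(iv) \emph{Convergence.} Monte Carlo averages lie in $\Sset$, so $\|X_{k+1}-s_k\|\le2C_\Sset$, and by induction $\|u_k-s_k\|\le2C_\Sset$. Also $\tau_k^3/\rho^2\le\gamma_{k+1}^2/\rho$. For fixed $n$ and an unbiased sampler, \eqref{eq:main} is therefore $O\big((1+\sum_k\gamma_{k+1}^2)/P\big)$. This tends to zero for every $a\in(0,1)$, even with one sample per estimate.

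\section{Proofs}\label{sec:proofs}

Put $h_k:=F(s_k)-s_k$ and $v_k:=u_{k+1}-s_k$, so that $s_{k+1}=s_k+\gamma_{k+1}v_k$. With $\|x\|_B^2:=\ip{Bx}{x}$, both proofs use the identity
\begin{equation}\label{eq:polar}
-2\ip{Bx}{x'}=\|x-x'\|_B^2-\|x\|_B^2-\|x'\|_B^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:inc}}

Let $G_k$ and $\bar u_k$ be given by Lemma~\ref{lem:maj} with anchors $\sigma_i=s_{t_i^k}$. Then $G_0(s_0)=V(s_0)$ and $G_T(s_T)\ge V(s_T)$. Write $v_k=w_k+e_k$, where $w_k:=\bar u_{k+1}-s_k$ and $e_k:=\frac1n\sum_i\eta_i^{(t_i^{k+1})}$.

Passing from $G_k(s_k)$ to $G_{k+1}(s_k)$ deletes one of the $n$ divergences, chosen uniformly. So, by \eqref{eq:G},
\[
\E[G_k(s_k)-G_{k+1}(s_k)]=\tfrac1n\E[G_k(s_k)-V(s_k)]\ge\tfrac1n\E[G_{k+1}(s_k)-V(s_k)]\ge\frac{2\,\E\|h_k-w_k\|^2}{nC_\Sset^2}.
\]
Next, for $0\le t\le\gamma_{k+1}\le\frac12$ and $B=B(s_k+tv_k)$, equations \eqref{eq:G} and \eqref{eq:polar} give
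\[
\frac{\mathrm d}{\mathrm dt}G_{k+1}(s_k+tv_k)=(t-\tfrac12)\|v_k\|_B^2-\tfrac12\|w_k\|_B^2+\tfrac12\|e_k\|_B^2\le-\frac{\vmin}2\|w_k\|^2+\frac{\vmax}2\|e_k\|^2.
\]
Integrate in $t$ and combine the two estimates. By Cauchy--Schwarz,
\begin{align*}
\tilde\alpha_k\E\|h_k\|^2&\le\frac{\vmin\gamma_{k+1}}2\E\|w_k\|^2+\frac{2\,\E\|h_k-w_k\|^2}{nC_\Sset^2}\\
&\le\E[G_k(s_k)-G_{k+1}(s_{k+1})]+\frac{\vmax\gamma_{k+1}}2\E\|e_k\|^2.
\end{align*}
A table entry survives each later iteration with probability $1-\frac1n$, so
\[
\E\|e_k\|^2\le\frac1n\sum_{i=1}^n\E\|\eta_i^{(t_i^{k+1})}\|^2
=(1-\tfrac1n)^k\,\E\|\eta_{i_0}^{(0)}\|^2+\frac1n\sum_{l=1}^k(1-\tfrac1n)^{k-l}\,\E\|\eta_{i_l}^{(l)}\|^2.
\]
Sum over $k$, using $\sum_{k\ge l}\gamma_{k+1}(1-\frac1n)^{k-l}\le n\gamma_{l+1}$ and $\|\nabla V(s_k)\|\le\vmax\|h_k\|$. \qed

\subsection{Proof of Theorem~\ref{thm:tt}}

Let $H_k:=X_{k+1}-s_k$. By \eqref{eq:alg},
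\begin{equation}\label{eq:v}
v_k=(1-\rho)(u_k-s_k)+\rho H_k,\qquad u_{k+1}-s_{k+1}=(1-\gamma_{k+1})v_k.
\end{equation}
The first lemma holds on every sample path and for any proxy.

\begin{lemma}\label{lem:descent}
With $r_k:=(\tau_k/\rho)(1-\rho)(u_k-s_k)$,
\[
-\Delta V\le\sum_k\Big(\tau_k\ip{\nabla V(s_k)+Lr_k}{H_k}+\frac L2\tau_k^2\|H_k\|^2\Big).
\]
\end{lemma}

\begin{proof}
The look-ahead points $x_k:=s_k+r_k$ satisfy $x_0=s_0$ and $x_T=s_T$. By \eqref{eq:v} and \eqref{eq:tau},
\[
x_k+\tau_kH_k=s_k+\frac{\tau_k}\rho v_k=s_{k+1}+\frac{\tau_{k+1}}{\rho}\beta_{k+1}v_k=x_{k+1}.
\]
Since $\tau_k/\rho\ge\gamma_{k+1}$, the point $x_{k+1}$ lies on the ray from $s_k$ through $s_{k+1}$, at or beyond $s_{k+1}$.

Define $U_k(x):=V(s_k)+\ip{\nabla V(s_k)}{x-s_k}+\frac L2\|x-s_k\|^2$ on the whole space. The function $U_{k+1}-U_k$ is affine. By \eqref{eq:V} it is nonnegative at $s_k$ and nonpositive at $s_{k+1}$, so it is nonpositive at $x_{k+1}$. Thus
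\[
U_{k+1}(x_{k+1})\le U_k(x_k+\tau_kH_k)=U_k(x_k)+\tau_k\ip{\nabla V(s_k)+Lr_k}{H_k}+\frac L2\tau_k^2\|H_k\|^2.
\]
Sum over $k$, noting that $U_0(x_0)=V(s_0)$ and $U_T(x_T)=V(s_T)$.
\end{proof}

We now split $H_k$ into its conditional mean and a noise. With $Y_k:=F_{i_k}(s_k)-F_{i_k}(s_{t(k)})$, equation \eqref{eq:proxy} reads
\begin{equation}\label{eq:split}
H_k=\oH_k+\zeta_k,\qquad \oH_k:=h_k+b_k,\qquad \zeta_k:=Y_k+\epsilon_k-\E[Y_k+\epsilon_k\mid\cF_k].
\end{equation}
For a random sequence $(\xi_k)$ write $\sn{\xi_k}:=(\sum_k\E\|\xi_k\|^2)^{1/2}$. The quantities
\[
\Phi:=\sn{\sqrt{\tau_k}\,\oH_k},\qquad Z:=\sn{\tau_k\zeta_k},\qquad N:=\sn{\tau_k\epsilon_k},\qquad R:=\sn{\sqrt{\tau_k}\,r_k}
\]
are finite by A1 and A5. Define the memory length $M:=m-1$ for vrTTEM and $M:=2n$ for fiTTEM.

\begin{lemma}\label{lem:var}
$Z\le\rho L_s\big(M\sqrt\rho\,\Phi+\sqrt M\,Z\big)+N$.
\end{lemma}

\begin{proof}
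Centering does not increase second moments, so \eqref{eq:split} and $\tau_k\le\rho$ give $Z\le\rho L_s\sn{s_k-s_{t(k)}}+N$. It remains to bound $\sn{s_k-s_{t(k)}}$. Unrolling \eqref{eq:v},
\begin{equation}\label{eq:kernel}
s_{l+1}-s_l=\sum_{q\le l}a_{lq}H_q,\qquad a_{lq}:=\rho\gamma_{l+1}\beta_{q+1}\cdots\beta_l,\qquad
\sum_{l=q}^{T-1}a_{lq}=\tau_q,\qquad\sum_{q\le l}a_{lq}\le\rho.
\end{equation}
The column sums follow from \eqref{eq:tau}, and the row sums from $a_{lq}\le\rho\gamma_{l+1}(1-\gamma_{l+1})^{l-q}$.

Let $I_{kl}:=\mathbf 1\{t(k)\le l<k\}$ and $\pi_{kl}:=\E I_{kl}$. For vrTTEM, $I_{kl}$ is deterministic, with at most $m-1$ ones in each row and column. For fiTTEM and $l<k$, it is the indicator of $i_k\notin\{j_{l+1},\dots,j_{k-1}\}$, so $\sqrt{\pi_{kl}}\le(1-\frac1{2n})^{k-1-l}$. In both cases $I_{kl}$ is independent of $\cF_{l+1}$, and the matrix $(\sqrt{\pi_{kl}})$ has row and column sums at most $M$. By Cauchy--Schwarz (the Schur test), its operator norm is at most $M$. Now write $s_k-s_{t(k)}=D_k+W_k$, where
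\[
D_k:=\sum_lI_{kl}\,\delta_l,\quad \delta_l:=\sum_{q\le l}a_{lq}\oH_q,\qquad
W_k:=\sum_{q<k}c_{kq}\zeta_q,\quad c_{kq}:=\sum_{l\ge q}I_{kl}a_{lq}\le\tau_q.
\]

For the drift, Minkowski's inequality and independence give $(\E\|D_k\|^2)^{1/2}\le\sum_l\sqrt{\pi_{kl}}\,(\E\|\delta_l\|^2)^{1/2}$. Hence, by Cauchy--Schwarz and \eqref{eq:kernel},
\[
\sn{D_k}^2\le M^2\sum_l\E\|\delta_l\|^2\le M^2\rho\sum_l\sum_{q\le l}a_{lq}\E\|\oH_q\|^2=M^2\rho\,\Phi^2.
\]

For the noise, the terms of $W_k$ are orthogonal in $L^2$. For vrTTEM this holds because the coefficients are deterministic. For fiTTEM they are functions of $(j_0,\dots,j_{k-1},i_k)$, and $(j_q,\dots,j_{k-1},i_k)$ is independent of $(\cF_q,\zeta_q)$. So $\zeta_q$ is still centered given $\cF_q$ and all the coefficients. Using $c_{kq}^2\le\tau_qc_{kq}$, the independence of $I_{kl}$ and $\zeta_q$ for $q\le l$, and $\sum_k\pi_{kl}\le M$, we get
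\[
\sn{W_k}^2\le\sum_k\sum_q\tau_q\sum_{l\ge q}\pi_{kl}a_{lq}\,\E\|\zeta_q\|^2\le M\sum_q\tau_q^2\,\E\|\zeta_q\|^2=MZ^2.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tt}.}
We first insert the parameters into Lemma~\ref{lem:var}. Let $\lambda:=\vmax L_s/L_V=1-L/L_V\in[0,1)$. The choice of $\rho$ and $M$ gives
\begin{equation}\label{eq:par}
\rho L_s\le\lambda\mu\,n^{-2/3},\qquad \rho L\le(1-\lambda)\mu\vmin\,n^{-2/3},\qquad \mu M\le n,\qquad \mu^2M\le\tfrac12n^{4/3}.
\end{equation}
Only the last inequality for vrTTEM needs a comment. There $\mu^2M\le\mu(n-\mu)$, and the AM--GM inequality gives $\mu^3(n-\mu)^3\le\mu(n-\mu)^3\le27n^4/256\le n^4/8$.

Note that $(1-\frac34\lambda)^2-\lambda(1-\lambda)=(1-\frac54\lambda)^2\ge0$. So \eqref{eq:par} yields
\[
\rho L_s\sqrt M\le\tfrac34\lambda,\qquad L\rho^3L_s^2M^2\le(1-\lambda)\lambda^2\mu\vmin\le(1-\tfrac34\lambda)^2\lambda\mu\vmin.
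\]
Solving the inequality of Lemma~\ref{lem:var} for $Z$, we obtain
\begin{equation}\label{eq:Z}
\sqrt L\,Z\le\sqrt{\lambda\mu\vmin}\;\Phi+4\sqrt L\,N.
\end{equation}

Next, $\nabla V(s_k)=-B(s_k)h_k$ and $\oH_k-h_k=b_k$. Hence \eqref{eq:polar} gives
\[
2\ip{\nabla V(s_k)}{\oH_k}\le\vmax\|b_k\|^2-\vmax^{-1}\|\nabla V(s_k)\|^2-\vmin\|\oH_k\|^2.
\]
Take expectations in Lemma~\ref{lem:descent}. As $s_k$, $r_k$ and $\oH_k$ are $\cF_k$-measurable,
\begin{align*}
&\frac1{2\vmax}\sum_k\tau_k\E\|\nabla V(s_k)\|^2-\E[\Delta V]-\frac{\vmax}2\sum_k\tau_k\E\|b_k\|^2\\
&\qquad\le-\frac{\vmin}2\Phi^2+LR\,\Phi+\frac{L\rho}2\Phi^2+\frac L2Z^2\\
&\qquad\le-\frac{(1-\mu)\vmin}2\Phi^2+\big(LR+4\sqrt{\mu\vmin L}\,N\big)\Phi+8LN^2\\
&\qquad\le\frac{L^2R^2}{(1-\mu)\vmin}+\frac{16LN^2}{1-\mu}.
\end{align*}
The second inequality uses \eqref{eq:Z} and $L\rho\le(1-\lambda)\mu\vmin$, and the third maximizes over $\Phi$. Since $R^2\le\sum_k\tau_k^3\rho^{-2}\,\E\|u_k-s_k\|^2$, this proves \eqref{eq:strong}. \qed

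\section{A Gaussian Mixture Example}\label{sec:gmm}

This section shows why the constants of \citet{kl22} had to be changed. Let $z$ be uniform on $\{-1,1\}$ and $y\mid z\sim\mathcal N(z\theta,1/\upsilon)$, with $\upsilon>0$ known and no penalty. Let all observations equal $y\in\{0,1\}$. With $S=zy$, $\phi=\upsilon\theta$, $\psi=\upsilon\theta^2/2$ and $\Sset=[-1,1]$, assumptions A1--A5 hold, and
\[
\ot(s)=s,\qquad B\equiv\upsilon,\qquad F(s)=y\tanh(\upsilon ys),\qquad V(s)=\tfrac12\upsilon s^2-\log\cosh(\upsilon ys)+\text{const}.
\]
We use the original stepsizes, indexed as $\gamma_k=\gamma_1k^{-a}$.

\medskip\noindent\textbf{The prefactor.}
Take $y=0$. There is no Monte Carlo error, $L_s=0$ and $\oL=\upsilon$. For $s_0=1$ and $T=1$ the gap term vanishes, $s_1=1-\rho\gamma_1$, and $\Delta V\le\upsilon\rho\gamma_1$. The printed prefactors are at most $4/(\rho\gamma_1\upsilon^3)$. Whatever the other coefficients, the printed Theorems~2 and~3 would therefore give $\upsilon^2\le4/\upsilon^2$, which fails for $\upsilon=2$. The right-hand side of \eqref{eq:main} is at most $2\upsilon^2$ here, so our prefactor is sharp up to a factor of $2$.

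\medskip\noindent\textbf{The gap coefficient.}
Keep $y=0$ and $s_0=1$, and run fiTTEM with $T=2$ and $\upsilon\le1/2$. The stepsizes and iterates do not depend on $\upsilon$, and $u_1\ne s_1$. The gap coefficient in the original appendix is $(1-\rho)^2(\upsilon\gamma_{k+1}^2-\gamma_{k+1}/2)$. As $\upsilon\to0$ we have $\Delta V\to0$, so the claimed upper bound becomes negative.

\medskip\noindent\textbf{The noise weights.}
No bound of the form \eqref{eq:main} can have noise weights $O(\rho\gamma_{k+1})$ and gap weights $O(\gamma_{k+1})$ uniformly in $n$. Take $y=\upsilon=1$, $s_0=0$, and a sampler that always returns $z=1$. Then $u_k=1-(1-\rho)^k$, the errors are at most $1$, and \eqref{eq:v} and \eqref{eq:kernel} give $0\le u_k-s_k\le\rho/\gamma_k$ for $k\ge1$. Let $T=\lceil2/\rho\rceil$ and $n\to\infty$. The two remainder sums would be $O(\rho^a)$ and $O(\rho^{1-a})$, and so tend to zero. But $u_k\ge1/2$ for $k\ge1/\rho$, and $\sum_{1/\rho\le k\le T}\gamma_k\to\infty$. Hence $\liminf s_T\ge1/2$ and $\limsup\Delta V\le V(0)-V(1/2)<0$.

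\medskip\noindent\textbf{The weights for iSAEM.}
Take $y=\upsilon=1$, $s_0=1$ and exact E-steps. For $k\le n/4$, at least three quarters of the table still equal $\tanh1$ and the rest is nonnegative. So $s_k\ge1/2$ and $V'(s_k)\ge V'(1/2)>0$, while $\Delta V\le1/2$. Any valid nonnegative weights thus satisfy $\sum_{k<n/4}\tilde\alpha_k=O(1)$. They cannot be of order $\gamma_{k+1}$ uniformly in $n$, as in the original appendix, and the order $1/n$ in Theorem~\ref{thm:inc} is correct in this range. With the sampler that always returns $z=1$ we get instead $s_k\equiv1$ and $\eta_i^{(k)}=V'(1)$. This forces $\sum_k\tilde\Gamma_k\ge\sum_k\tilde\alpha_k$, so noise weights of order $\gamma_{k+1}$ are needed once $\tilde\alpha_k$ has that order.

\section{Conclusion}

After correction of their constants, the three finite-time bounds of \citet{kl22} follow from the EM majorization by short arguments. For the incremental method, the free energy decreases in expectation up to the Monte Carlo error. For the two variance-reduced methods, a quadratic majorant telescopes along a look-ahead sequence, and one estimate controls the variance of both proxies. Like the original bounds, Theorem~\ref{thm:tt} assumes that the iterates stay in $\Sset$ and retains a term for the gap between the two timescales.

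\begin{thebibliography}{99}

\bibitem[Delyon et~al.(1999)]{dlm99}
B.~Delyon, M.~Lavielle and E.~Moulines. Convergence of a stochastic approximation version of the EM algorithm. \emph{Annals of Statistics}, 27(1):94--128, 1999.

\bibitem[Dempster et~al.(1977)]{dlr77}
A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B}, 39(1):1--38, 1977.

\bibitem[Fort et~al.(2021)]{fgm21}
G.~Fort, P.~Gach and E.~Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. \emph{Statistics and Computing}, 31, 2021. arXiv:2012.14670.

\bibitem[Fort and Moulines(2023)]{fm23}
G.~Fort and E.~Moulines. Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631, 2023.

\bibitem[Ghadimi et~al.(2015)]{gfj15}
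E.~Ghadimi, H.~R. Feyzmahdavian and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

\bibitem[Karimi and Li(2022)]{kl22}
B.~Karimi and P.~Li. A class of two-timescale stochastic EM algorithms for nonconvex latent variable models. arXiv:2203.10186, 2022.

\bibitem[Karimi et~al.(2019)]{kwml19}
B.~Karimi, H.-T. Wai, E.~Moulines and M.~Lavielle. On the global convergence of (fast) incremental expectation maximization methods. In \emph{NeurIPS}, 2019. arXiv:1910.12521.

\bibitem[Li et~al.(2021)]{page21}
Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.

\bibitem[Mai and Johansson(2020)]{mj20}
V.~V. Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. arXiv:2002.05466, 2020.

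\bibitem[Mairal(2015)]{mairal15}
J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM Journal on Optimization}, 25(2):829--855, 2015.

\bibitem[Neal and Hinton(1998)]{nh98}
R.~M. Neal and G.~E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, pages 355--368, 1998.

\bibitem[Reddi et~al.(2016a)]{reddi16a}
S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos and A.~Smola. Stochastic variance reduction for nonconvex optimization. In \emph{ICML}, 2016. arXiv:1603.06160.

\bibitem[Reddi et~al.(2016b)]{reddi16b}
S.~J. Reddi, S.~Sra, B.~P\'oczos and A.~Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

\bibitem[Romano et~al.(2026)]{rzt26}
J.~V. Romano, M.~Zaffran and R.~J. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286, 2026.

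\bibitem[Wei and Tanner(1990)]{wt90}
G.~C.~G. Wei and M.~A. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. \emph{Journal of the American Statistical Association}, 85(411):699--704, 1990.

\bibitem[Yang et~al.(2016)]{yll16}
T.~Yang, Q.~Lin and Z.~Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

\bibitem[Zhu et~al.(2026)]{zhm26}
F.~Zhu, R.~W. Heath~Jr. and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\end{document}
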